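# Density Bounds Do Not Persist in Distribution Matching with Sliced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slice-matching scheme satisfies a Łojasiewicz inequality as long as its iterates stay between two fixed multiples of a Gaussian target. We ask which sources have this property. In dimension $d\ge3$, we prove that only the target itself does, for every step-size sequence with divergent sum and without any regularity assumption. We also quantify the failure in every dimension $d\ge 2$. For an anisotropic target, the bounds are lost in one iteration. For the standard Gaussian, they can deteriorate doubly exponentially from smooth sources arbitrarily close to the target. With unit steps, the worst-case growth factor of the log-density ratio is exactly $d+1$ per iteration. With small steps, an unstable mode of the hemispherical transform drives the growth.

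## 1. Introduction

Sliced optimal transport moves a source distribution $\sigma_0$ towards a target $\mu$ by repeatedly matching one-dimensional projections. Each iteration is cheap, but the regularity of the iterates is poorly understood, and quantitative guarantees depend on it.

**Slice matching and density bounds.** Let $\mathscr F=\frac d2SW_2^2(\cdot,\mu)$ be the Sliced-Wasserstein objective. Thurin, Boyer and Nadjahi (2026, Proposition 4) show that
$$\mathscr F(\sigma)\le 2C_\nu\frac Mm\,\|\nabla_{W_2}\mathscr F(\sigma)\|_\sigma\qquad\text{if } m\nu\le\sigma,\mu\le M\nu, \tag{1}$$
where $\nu$ has Poincaré constant $C_\nu$. Their Theorem 2 converts (1) into a rate, provided that $M/m$ is bounded along the iterates, or has bounded moments. They identify this propagation as the main obstacle to a general theory, and avoid it by restricting to Gaussian sources. We ask whether the property holds at all:

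> *For a Gaussian target, is there any source other than the target whose iterates keep uniform density bounds?*

**Related works.** The scheme with unit steps is the Iterative Distribution Transfer algorithm of Pitié et al. (2007). Li et al. (2023) study decreasing steps. For a standard Gaussian target, it is also known as Gaussianization (Chen and Gopinath, 2000; Laparra et al., 2011; Draxler et al., 2023). Relative entropy then decreases, and Cozzi and Santambrogio (2025) use this to obtain an $O(1/t)$ rate for the continuous-time flow.

The closest positive result on densities is due to Bonnotte (2013, Theorem 5.5.3): along the flow, their $L^p$ norms grow at most exponentially. Cozzi and Santambrogio (2026) prove uniqueness of the flow among bounded densities, for a class of compactly supported targets. These bounds are one-sided and do not compare the density with the target. Choi and Seo (2026) construct smooth spurious critical points whose density vanishes on an open set, so the hypothesis of (1) cannot simply be dropped. To our knowledge, no earlier work decides whether two-sided bounds persist.

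**Contributions.** Let $L_k=\|\log(\mathrm d\sigma_k/\mathrm d\mu)\|_\infty$. Any constants in (1) for $\sigma_k$ satisfy $M/m\ge e^{L_k}$.

- For $d\geq3$, no source other than the target admits a deterministic bound on $(L_k)$ (Theorem 1).
- For $d\ge2$, random constants with bounded moments also fail. An anisotropic target gives $L_1=\infty$ almost surely (Proposition 1). For the standard Gaussian, there are smooth sources with $L_0=\varepsilon$ and $L_k\ge\varepsilon\prod_{j<k}(1+d\gamma_j)$ almost surely, where $(\gamma_j)$ are the step sizes. This is optimal for unit steps (Proposition 2).
- The growth is already present in the mean dynamics, and occurs for explicit analytic sources (Proposition 3).

**Structure.** Section 2 sets up the scheme. Section 3 computes its action on tails, and Section 4 presents the main result. Technical proofs are given in the appendices.

**Notation.** We write $\mu_n=\mathcal N(0,\mathbf I_n)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathcal U$ is the uniform law on $\mathbb S^{d-1}$. The law of $\langle X,\theta\rangle$ for $X\sim\sigma$ is $\sigma^\theta$. We set
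$$\ell_\sigma=\log\frac{\mathrm d\sigma}{\mathrm d\mu},\qquad \ell_\sigma^\theta=\log\frac{\mathrm d\sigma^\theta}{\mathrm d\mu^\theta},\qquad \operatorname{osc}f=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f.$$
Finally, $\mathcal B_K(\mathbb R^n)$ is the weakly compact set of probability measures between $e^{-K}\mu_n$ and $e^K\mu_n$.

## 2. Background on the Slice-Matching Scheme

**Maps and iterates.** Let $t_\theta$ be the increasing map that pushes $\sigma^\theta$ to $\mu^\theta$. For an orthonormal basis $P=[\theta_1,\dots,\theta_d]$, write $x_i=\langle x,\theta_i\rangle$ and $T_{\sigma,P}(x)=\sum_it_{\theta_i}(x_i)\theta_i$. The scheme is
$$\sigma_{k+1}=\big((1-\gamma_k)\mathrm{Id}+\gamma_kT_{\sigma_k,P_{k+1}}\big)_\sharp\sigma_k,$$
with independent Haar bases $P_k$ and deterministic $\gamma_k\in(0,1]$. A *unit step* is an update with step size $1$. Unless stated otherwise, $d\ge2$ and $\mu=\mu_d$.

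**Lemma 1.** *Suppose that $\varepsilon=\|\ell_\sigma^\theta\|_\infty\le K$. Then $t=t_\theta$ is bi-Lipschitz and, almost everywhere,*
$$\ell^\theta_\sigma(s)=\log t'(s)-\tfrac12\big(t(s)^2-s^2\big),\qquad |\log t'(s)|+(1+|s|)\,|t(s)-s|\le C_K\,\varepsilon. \tag{2}$$

**Evolution of the density.** Let $S=(1-\gamma)\mathrm{Id}+\gamma T_{\sigma,P}$, with coordinate maps $S_i(s)=(1-\gamma)s+\gamma t_{\theta_i}(s)$. A change of variables gives
$$\ell_{S_\sharp\sigma}(S(x))=\ell_\sigma(x)-\sum_{i=1}^d\Big[\log S_i'(x_i)-\tfrac12\big(S_i(x_i)^2-x_i^2\big)\Big]. \tag{3}$$
Since $\|\ell^\theta_\sigma\|_\infty\le\|\ell_\sigma\|_\infty$, one iteration maps $\mathcal B_K$ into some $\mathcal B_{K'}$. For $\gamma=1$, the bracket equals $\ell_\sigma^{\theta_i}(x_i)$, so that
$$L_{k+1}\le(d+1)L_k. \tag{4}$$

If $(\sigma,P)$ converges in $\mathcal B_K\times O(d)$, the projected distribution functions converge uniformly, so $T_{\sigma,P}$ converges locally uniformly. Hence $S_\sharp\sigma$ is weakly continuous in $(\sigma,P,\gamma)$.

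**Entropy decreases.** By convexity, the bracket in (3) is at least $\gamma\ell_\sigma^{\theta_i}(x_i)$. Integrating against $\sigma$ recovers the classical fact that $\mathrm{KL}(\sigma_k|\mu)$ is nonincreasing. Thus, for the standard Gaussian target, the growth described below takes place while the relative entropy goes down.

## 3. Preliminary Analysis: Blow-up in the Tails

We first settle anisotropic targets.

**Proposition 1.** *Let $\mu=\mathcal N(0,\Lambda)$, where $\Lambda\succ0$ is not a multiple of $\mathbf I_d$. If $L_0<\infty$ and $\sigma_0\ne\mu$, then $L_1=\infty$ almost surely.*

**A linear recursion at infinity.** We return to $\mu=\mu_d$. Let $W$ be $\{0\}$ or a finite union of linear hyperplanes, and let $R_n\to\infty$. We say that $\sigma$ has *profile $\phi$ off $W$* along $(R_n)$ if $\ell_\sigma$ is bounded and continuous, and $\ell_\sigma(R_n\,\cdot)\to\phi$ locally uniformly on $\mathbb R^d\setminus W$.

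**Lemma 2.** *Suppose that $\sigma$ has profile $\phi$ off $W$ and that no $\theta_i$ lies in $W$. Then $S_\sharp\sigma$ has, off $W\cup\bigcup_i\theta_i^\perp$ and along the same sequence, the profile*
$$x\mapsto\phi(x)-\gamma\sum_{i=1}^d\phi\big(\langle x,\theta_i\rangle\theta_i\big). \tag{5}$$

The condition on the $\theta_i$ holds almost surely at every iteration. Formula (5) says that a distant point is corrected according to errors measured on the axes, which may be unrelated to its own error.

For example, suppose that $\ell_{\sigma_0}$ is continuous and tends to a constant $c\ne0$ at infinity. Unit steps then give the profile $c(1-d)^k$, so $L_k\ge|c|(d-1)^k$. The worst case is as follows.

**Proposition 2 (Optimal growth).** *For each $\varepsilon\in(0,1)$, there is a smooth source such that $\ell_{\sigma_0}$, its gradient and its Hessian are bounded in norm by $\varepsilon$, with the following property. For every step-size sequence, almost surely and for all $k\ge0$,*
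$$\min\big(\sup\ell_{\sigma_k},\,-\inf\ell_{\sigma_k}\big)\ \ge\ \varepsilon\prod_{j<k}(1+d\gamma_j).$$
*For unit steps, $L_k=\varepsilon(d+1)^k$, so (4) is an equality at every iteration.*

This source is strongly log-concave. For $\gamma_k=(k+1)^{-\alpha}$ with $0<\alpha<1$, the ratio $M/m$ in (1) is at least
$$\exp\Big(\varepsilon\exp\Big(\frac{d+o(1)}{1-\alpha}\,k^{1-\alpha}\Big)\Big).$$

**An unstable mode.** The source above places many different patterns in its tails. Much simpler sources are unstable too. Let $\kappa_d=\frac d{d+1}\int|\langle\theta,e_1\rangle|\,\mathrm d\mathcal U(\theta)$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathcal U)$.

**Proposition 3.** *Let $\ell_{\sigma_0}$ be continuous, and suppose that $\ell_{\sigma_0}(R\omega)$ converges uniformly in $\omega\in\mathbb S^{d-1}$ as $R\to\infty$. Let $\psi$ be the odd part of the limit and $Y$ its component on spherical harmonics of degree three. Then*
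$$\mathbb E[L_k]\ge\|Y\|_2\prod_{j<k}(1+\kappa_d\gamma_j).$$
*If moreover $Y\neq0$ and $\sum_j\gamma_j^2<\infty$, then*
$$\mathbb P\Big(\liminf_k L_k\,e^{-\kappa_d\sum_{j<k}\gamma_j}>0\Big)\ \ge\ \frac{\|Y\|_2^2}{\|\psi\|_2^2}\,e^{-d\sum_j\gamma_j^2}.$$

An example with $\psi=Y$ is, in canonical coordinates,
$$\ell_{\sigma_0}(x)=\varepsilon\,\frac{x_1^3-3x_1x_2^2}{(1+\|x\|^2)^{3/2}}+\text{const}.$$
For this source, the probability tends to one as $\sum_j\gamma_j^2\to0$. Whenever $Y\ne0$ and $\sum_j\gamma_j=\infty$, Jensen's inequality shows that every positive moment of $M/m$ diverges.

**Remark 1 (Density estimation).** Let $\Psi_k$ be the composition of the first $k$ updates. Gaussianization estimates $\sigma_0$ by $\widehat\sigma_k=(\Psi_k^{-1})_\sharp\mu$, and $\log(\mathrm d\sigma_0/\mathrm d\widehat\sigma_k)=\ell_{\sigma_k}\circ\Psi_k$. So $L_k$ is the uniform error on the log-likelihood, and each added layer can multiply it by $d+1$.

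## 4. Rigidity under Uniform Density Bounds

The growth results of Section 3 require a nonzero profile. They do not cover a source that agrees with $\mu$ outside a ball, or one whose tails have no profile. We now treat all sources.

### 4.1 Main result: only the target keeps its bounds

**Theorem 1.** *Let $d\ge3$, let $\mu$ be any nondegenerate Gaussian, and assume that $\sum_k\gamma_k=\infty$. Suppose that there are constants $0<m\le M<\infty$ such that, almost surely,*
$$m\mu\le\sigma_k\le M\mu\qquad\text{for all }k\ge0.$$
*Then $\sigma_0=\mu$.*

The idea is that tilting a basis by an angle of order $1/R$ barely changes the one-dimensional corrections near the origin. At distance $R$, however, it translates them by an amount of order one. Corrections from many iterations can therefore be stacked at one distant point, and density bounds force them to be summable. Nearly parallel bases then show that only the target has summable corrections.

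By Proposition 1, and after translating and rescaling, we may take $\mu=\mu_d$. The randomness and the step sizes are removed by the next lemma.

**Lemma 3.** *Under the assumptions of Theorem 1, there are $K<\infty$ and $\mathcal S\subset\mathcal B_K(\mathbb R^3)$ such that $\mathcal S$ contains every three-dimensional marginal of $\sigma_0$, and is stable under orthogonal maps and under unit steps along every basis.*

### 4.2 Step 1: The scheme seen from a distant point

We use the parabolic rescaling of Gaussian tails from extreme-value theory (see Balkema and Embrechts, 2007). Write $x=(y,x_3)\in\mathbb R^2\times\mathbb R$. For $\varsigma\in\mathcal S$, let $\bar\varsigma$ be the law of $y$. Let $\varsigma^{[R]}$ be the image of $\frac R{\varphi(R)}\varsigma|_{\{x_3>0\}}$ under
$$x\mapsto(y,w),\qquad w=\tfrac12(\|x\|^2-R^2).$$
On the range of this map, $\mu_3^{[R]}$ has density $R/x_3$ with respect to
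$$\lambda(\mathrm dy,\mathrm dw)=(2\pi)^{-1}e^{-w}\,\mathrm dy\,\mathrm dw,$$
and $R/x_3\to1$ locally uniformly in $(y,w)$.

Let $\mathcal G$ be the set of vague limits $(\eta,\rho)$ of pairs $(\bar\varsigma_n,\varsigma_n^{[R_n]})$, with $\varsigma_n\in\mathcal S$ and $R_n\to\infty$. Such pairs satisfy $\eta\in\mathcal B_K(\mathbb R^2)$ and $e^{-K}\lambda\le\rho\le e^K\lambda$. The set $\mathcal G$ is compact and metrizable, and each $\bar\varsigma$ with $\varsigma\in\mathcal S$ occurs as a first component. The *vertical shift* $\tau_b$ replaces the density $g=\mathrm d\rho/\mathrm d\lambda$ by $g(y,w+b)$.

For $a\in\mathbb R^2$, set $z_a=w-\frac12\|y-a\|^2$. In the coordinates $(\xi,z)=(y-a,z_a)$, we have $\lambda=\mu_2\otimes e^{-z}\mathrm dz$. Define $h=h_{\rho,a}$ and $u=u_{\rho,a}$ by
$$(z_a)_\sharp\rho=e^{h(z)-z}\,\mathrm dz,\qquad e^{-z-u(z)}=\rho(z_a>z).$$
Then $\mathrm{Id}+u$ pushes $(z_a)_\sharp\rho$ to $e^{-z}\mathrm dz$. Since $e^{-u(z)}=\int_0^\infty e^{h(z+r)-r}\mathrm dr$, we have
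$$|h|,|u|\le K,\qquad \operatorname{osc}u\le\operatorname{osc}h,\qquad h=\log(1+u')-u. \tag{6}$$

**Proposition 4.** *Let $(\eta,\rho)\in\mathcal G$. Then $(\eta,\tau_b\rho)\in\mathcal G$ for all $b$. Moreover, let $Q$ be an orthonormal basis of $\mathbb R^2$, let $T=T_{\eta,Q}$ and let $a\in\mathbb R^2$. Define $G$, in the coordinates $(y-a,z_a)$, by*
$$G(\xi,z)=\big(T(\xi),\,z+u_{\rho,a}(z)\big).$$
*Then $(T_\sharp\eta,G_\sharp\rho)\in\mathcal G$.*

The centre $a$ encodes the tilt. It can be chosen freely at each step, and it has no effect on the evolution of $\eta$.

### 4.3 Step 2: Removing the radial dependence

The vertical displacement $u$ could cancel the corrections that we want to stack. It cannot do so when $\mathrm d\rho/\mathrm d\lambda$ depends only on $y$, because $u$ is then constant. We say that $\eta$ is *matched along $Q$* if its projections on both vectors of $Q$ equal $\mu_1$.

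**Proposition 5.** *Let $(\eta,\rho)\in\mathcal G$, with $\eta$ matched along some basis. Then there is $\rho^*$ such that $(\eta,\rho^*)\in\mathcal G$ and $\mathrm d\rho^*/\mathrm d\lambda$ depends only on $y$.*

This step is what allows arbitrary measurable sources. Its proof uses Birkhoff's recurrence theorem and Wiener's Tauberian theorem.

### 4.4 Step 3: From density bounds to summable corrections

**Proposition 6.** *Let $\eta_0=\eta$ be as in Proposition 5. Obtain $\eta_j$ from $\eta_{j-1}$ by a unit step along an arbitrary basis $Q_j$ of $\mathbb R^2$. Then*
$$\sum_{j\ge1}\ \sum_{\theta\in Q_j}\big\|\ell^\theta_{\eta_{j-1}}\big\|_\infty\le8K. \tag{7}$$

### 4.5 Step 4: Summable corrections force Gaussianity

**Proposition 7.** *Let $\eta_0\in\mathcal B_K(\mathbb R^2)$ be matched along $Q$. If (7) holds for every sequence of bases, then $\eta_0=\mu_2$.*

**Proof of Theorem 1.** Let $\varsigma\in\mathcal S$ and let $Q$ be any basis of $\mathbb R^2$. A unit step along $(Q,e_3)$ gives an element of $\mathcal S$ with planar marginal $(T_{\bar\varsigma,Q})_\sharp\bar\varsigma$. This marginal is matched along $Q$, so it equals $\mu_2$ by Propositions 5–7.

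The map $T_{\bar\varsigma,Q}$ is a coordinatewise bijection. Hence $\bar\varsigma$ has independent coordinates in every orthonormal basis. The Kac–Bernstein theorem (Kac, 1939; Bernstein, 1941) states that two independent variables whose sum and difference are independent are normal. So the projections of $\bar\varsigma$ are normal, and they are standard because they lie in $\mathcal B_K(\mathbb R)$.

Every one-dimensional projection of $\sigma_0$ is therefore $\mu_1$, and $\sigma_0=\mu_d$ by the Cramér–Wold theorem. ∎

**Remark 2 (Elliptical targets).** The theorem depends on Gaussian tails. Let $\mu$ be an isotropic Student law with identity covariance, and let $\sigma_0$ be an invertible linear image of $\mu$. The updates are linear, and the covariances $\Sigma_k$ follow the same recursion as for Gaussians. By entropy decrease, $\operatorname{Tr}\Sigma_k-\log\det\Sigma_k$ is nonincreasing. The eigenvalues therefore stay in a fixed compact subset of $(0,\infty)$, and the Student density ratios are uniformly bounded above and below.

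## 5. Conclusion and Perspectives

For Gaussian targets in dimension at least three, uniform density bounds hold only along the constant trajectory. Allowing random constants does not help for the smooth sources of Section 3. These results do not exclude a Łojasiewicz inequality along the iterates, but a general proof would need quantities that are less sensitive to the tails.

Three questions remain open. Our proof of Theorem 1 needs a third coordinate, so for the isotropic target in the plane we only have Propositions 2 and 3. For a general source, we show that each bound is violated with positive probability, and we do not know whether this happens almost surely. Finally, we do not know whether bounds persist on compact sets, or in Rényi divergences of finite order greater than one.

## Appendix A. Proofs of Sections 2 and 3

### A.1 Proof of Lemma 1

Differentiating $\Phi(t(s))=\int_{-\infty}^se^{\ell^\theta_\sigma}\varphi$ gives the identity in (2).

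Let $H=-\log(1-\Phi)$. Its derivative is continuous and positive, and $H'(r)\sim r$ as $r\to+\infty$. Comparing upper tails gives $|H(t(s))-H(s)|\le\varepsilon$.

For $s\ge0$, both $s$ and $t(s)$ lie in $[\Phi^{-1}(e^{-K}/2),\infty)$, where $H'(r)\ge c_K(1+|r|)$. The average of $|r|$ over any interval with endpoint $s$ is at least $|s|/4$. Hence $(1+|s|)|t(s)-s|\le C_K\varepsilon$. The case $s\le0$ is symmetric.

It follows that $|t(s)^2-s^2|\le C_K\varepsilon$, and the identity then bounds $\log t'$. ∎

### A.2 Proof of Proposition 1

The difference of the characteristic functions of $\sigma_0$ and $\mu$ is real-analytic and not identically zero, so its zero set is negligible. Almost surely, the first vector $\theta_1$ of $P_1$ therefore satisfies $\sigma_0^{\theta_1}\ne\mu^{\theta_1}$. It is also almost surely not an eigenvector of $\Lambda$.

Set $u_i=t_{\theta_i}-\mathrm{Id}$. Lemma 1 applies after rescaling each axis, so $\log S_i'$ and $(1+|s|)u_i(s)$ are bounded. A change of variables gives, almost everywhere,
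$$\ell_{\sigma_1}(S(x))=\gamma_0\sum_iu_i(x_i)\langle\theta_i,\Lambda^{-1}x\rangle+O(1).$$

Choose $s$ with $u_1(s)\ne0$. Choose $v\perp\theta_1$ such that $\langle\theta_1,\Lambda^{-1}v\rangle\ne0$ and $\langle v,\theta_i\rangle\ne0$ for all $i\ge2$. Along the line $x=s\theta_1+rv$, the first term is unbounded and the others are bounded. The sum is continuous, so it is not essentially bounded. ∎

### A.3 Proof of Lemma 2

Fix $\theta=\theta_i$ and write $t=t_\theta$. Let $r_n/R_n\to s>0$, the case $s<0$ being symmetric.

If $Z$ is a standard Gaussian vector of $\theta^\perp$, then $e^{\ell^\theta_\sigma(r)}=\mathbb E\,e^{\ell_\sigma(r\theta+Z)}$. Dominated convergence gives $\ell_\sigma^\theta(r_n)\to\phi(s\theta)$. It also shows that $\ell^\theta_\sigma$ is continuous, so $t$ is $C^1$ and $\ell_{S_\sharp\sigma}$ is bounded and continuous.

The tail ratio $e^{H(r_n)-H(t(r_n))}$ is the average of $e^{\ell_\sigma^\theta}$ under $\mu_1$ conditioned on $[r_n,\infty)$. The overshoot above $r_n$ tends to zero in probability, so this ratio tends to $e^{\phi(s\theta)}$. Since $t(r_n)-r_n=O(1/r_n)$ and $H'(r)\sim r$, we get
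$$r_n\big(t(r_n)-r_n\big)\to-\phi(s\theta).$$

The identity in (2) now gives $t'(r_n)\to1$. The bracket in (3), evaluated at $r_n$, thus tends to $\gamma\phi(s\theta)$. Finally, $S^{-1}(R_nx)/R_n\to x$ uniformly, because $S-\mathrm{Id}$ is bounded. Substituting in (3) proves the claim. ∎

### A.4 Proof of Proposition 2

**The source.** Take a sequence $(\chi_n)_{n\ge1}$ of smooth functions that is dense in the unit ball of $C_c(\mathbb R^d\setminus\{0\})$ for the uniform norm, with each term repeated infinitely often. Choose annuli $A_n=\{1/p_n\le\|x\|\le p_n\}$, with $p_n\ge n$, that contain their supports. Let $\chi_0\ge0$ be a nonzero smooth function supported in the unit ball, with $C^2$ norm at most one.

Choose $R_n$ growing so fast that the sets $R_nA_n$ are disjoint and avoid a large ball, and that the first two derivatives of $\chi_n(\cdot/R_n)$ are bounded by one. Set
$$\ell_{\sigma_0}=\varepsilon\Big(b\chi_0+\sum_{n\ge1}\chi_n(\cdot/R_n)\Big).$$
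If the ball is large enough, some $b\in[-1,1]$ makes $\sigma_0$ a probability measure, by the intermediate value theorem. For each $n\ge1$, the source has profile $\varepsilon\chi_n$ off $\{0\}$ along a subsequence of the radii.

**The expansion.** Let $\Pi_{j,i}$ be the orthogonal projection on the $i$-th vector of $P_j$. Iterating (5) from a profile $\phi_0$ gives
$$\phi_k(e_1)=\sum_{r=0}^k\ \sum_{1\le j_1<\dots<j_r\le k}\ \sum_{i_1,\dots,i_r}(-1)^r\gamma_{j_1-1}\cdots\gamma_{j_r-1}\ \phi_0\big(\Pi_{j_1,i_1}\cdots\Pi_{j_r,i_r}e_1\big).$$
Almost surely, $e_1$ avoids the exceptional hyperplanes and all evaluation points are nonzero.

These points are also almost surely distinct, by induction on the length of the words in the $\Pi_{j,i}$. Consider two distinct words.

- If their first letters differ, or one word is empty, the two points lie on different lines.
- If both begin with $\Pi_{j,i}$, the remaining words give distinct points that are independent of $P_j$. Their projections are almost surely distinct.

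By density, we can choose $\phi_0=\varepsilon\chi_n$ arbitrarily close to any prescribed values $\pm\varepsilon$ at these points. The absolute values of the coefficients sum to $\prod_{j<k}(1+d\gamma_j)$. Since $\phi_k(e_1)$ is a limit of values of $\ell_{\sigma_k}$, both lower bounds follow. For unit steps, (4) gives equality. ∎

### A.5 Proof of Proposition 3

By Lemma 2, all profiles are homogeneous of degree zero. Their odd parts on the sphere satisfy $\psi_0=\psi$, $\|\psi_k\|_2\le L_k$ and
$$\psi_{k+1}=\psi_k-\gamma_k\sum_{\theta\in P_{k+1}}\psi_k(\theta)\operatorname{sgn}\langle\cdot,\theta\rangle.$$
Given the past, the sum has mean $\mathcal H\psi_k$, where
$$\mathcal H\psi(\omega)=d\int\operatorname{sgn}\langle\omega,\theta\rangle\,\psi(\theta)\,\mathrm d\mathcal U(\theta).$$
On odd functions, $\mathcal H$ is a multiple of Funk's hemispherical transform (see Rubin, 1999). Its eigenvalue on harmonics of degree $2j+1$ is
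$$(d+1)\kappa_d\prod_{i=1}^j\frac{1-2i}{d+2i-1}.$$
The smallest eigenvalue is $-\kappa_d$, attained in degree three.

Set $\Gamma_k=\prod_{j<k}(1+\kappa_d\gamma_j)$ and assume that $Y\ne0$. Then $Z_k=\langle\psi_k,Y\rangle/(\|Y\|_2\Gamma_k)$ is a martingale with mean $\|Y\|_2$, and $L_k\ge\Gamma_k|Z_k|$. This proves the first claim.

The functions $\operatorname{sgn}\langle\cdot,\theta\rangle$, for $\theta\in P_{k+1}$, are orthonormal. Therefore
$$\mathbb E\|\psi_{k+1}\|_2^2\le(1+2\kappa_d\gamma_k+d\gamma_k^2)\,\mathbb E\|\psi_k\|_2^2,$$
and $\mathbb E Z_k^2\le\|\psi\|_2^2\,e^{d\sum_j\gamma_j^2}$. When $\sum_j\gamma_j^2<\infty$, the martingale converges almost surely and in $L^2$. By Cauchy–Schwarz,
$$\mathbb P(Z_\infty\ne0)\ge(\mathbb EZ_\infty)^2/\mathbb EZ_\infty^2.$$
In this case we also have $\Gamma_k\ge c\,e^{\kappa_d\sum_{j<k}\gamma_j}$ for some $c>0$, which gives the second claim. ∎

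## Appendix B. Proofs of Section 4

### B.1 Proof of Lemma 3

Choose $K$ with $e^{-K}\le m\le M\le e^K$. The iterate $\sigma_k$ is continuous in $(P_1,\dots,P_k)$, and the Haar measure has full support. So $\sigma_k\in\mathcal B_K$ for every choice of bases. Let $\mathcal S_d\subset\mathcal B_K(\mathbb R^d)$ be the closure of the set of all these iterates.

Using the same basis at times $k,\dots,n$ amounts to one step of size $1-\prod_{j=k}^n(1-\gamma_j)$. Indeed, after a step with coordinate maps $S_i$, the new one-dimensional transport maps are $t_{\theta_i}\circ S_i^{-1}$. This size tends to one as $n\to\infty$. By continuity, $\mathcal S_d$ is stable under all unit steps.

Let $\mathcal S$ consist of the measures $B_\sharp\sigma$, with $\sigma\in\mathcal S_d$, $B\in\mathbb R^{3\times d}$ and $BB^\top=\mathbf I_3$. It is stable under orthogonal maps. A unit step for $B_\sharp\sigma$ along $(\theta_1,\theta_2,\theta_3)$ is induced by a unit step for $\sigma$ along any basis that extends $(B^\top\theta_i)_{i\le3}$. ∎

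### B.2 Proof of Proposition 4

Let $(\varsigma_n,R_n)$ define $(\eta,\rho)$. Replacing $R_n^2$ by $R_n^2+2b$ gives the limit $(\eta,\tau_b\rho)$.

**Horizontal translations.** For $a\ne0$, let $O_n$ be the rotation in the plane spanned by $(a,0)$ and $e_3$ that sends the direction of $(a,R_n)$ to $e_3$. Since $O_n\to\mathbf I_3$, the planar marginal of $(O_n)_\sharp\varsigma_n\in\mathcal S$ still tends to $\eta$.

In the coordinates $(y,w)$, the rotation preserves $w$ and converges locally uniformly to $(y,w)\mapsto(y-a,w)$. Its inverse converges likewise. So $\mathcal G$ is stable under horizontal translations of $\rho$, and it suffices to treat $a=0$.

**The centred step.** Apply a unit step to $\varsigma_n$ along $(Q,e_3)$. Since $z_0=\frac12(x_3^2-R_n^2)$, this step reads $(y,z)\mapsto(T_{\bar\varsigma_n,Q}(y),\zeta_n(z))$ in the coordinates $(y,z_0)$, where
$$\mu_3^{[R_n]}\big(z_0>\zeta_n(z)\big)=\varsigma_n^{[R_n]}(z_0>z).$$
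For large $n$, we have $\varsigma_n^{[R_n]}\le2e^K\lambda$ on $\{z_0>z\}$, a set of finite $\lambda$-measure. The right side thus tends to $\rho(z_0>z)$. In the same way, $\mu_3^{[R_n]}(z_0>\zeta)\to e^{-\zeta}$ for every $\zeta$.

Hence $\zeta_n\to\mathrm{Id}+u_{\rho,0}$ pointwise, while $T_{\bar\varsigma_n,Q}\to T$. All coordinate maps are increasing, with limits that are homeomorphisms of $\mathbb R$. So the maps and their inverses converge locally uniformly, and the updated pairs converge to $(T_\sharp\eta,G_\sharp\rho)$. ∎

### B.3 Proof of Proposition 5

We use two classical results.

- *Birkhoff's theorem* (see Furstenberg, 1981, Chapter 1). A continuous flow on a nonempty compact metric space has a point whose orbit visits every neighbourhood of each of its points along a set of times with bounded gaps.
- *Wiener's theorem* (see Rudin, 1991, Chapter 9). If $f\in L^1(\mathbb R^n)$ has a nowhere vanishing Fourier transform, $g\in L^\infty(\mathbb R^n)$ and $f*g=0$, then $g=0$. Convolving with a Gaussian extends this to finite measures $f$.

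Let $\mathcal G_\eta=\{\rho:(\eta,\rho)\in\mathcal G\}$. Since $T_{\eta,Q}=\mathrm{Id}$ for a matched basis $Q$, Proposition 4 shows that this compact set is stable under $\tau_b$ and under
$$N_a\rho=\big((y,w)\mapsto(y,\,w+u_{\rho,a}(z_a))\big)_\sharp\rho.$$
On $\mathcal G_\eta$, vague convergence is weak-$*$ convergence of the densities in $L^\infty(\lambda)$. Also, $a\mapsto\mathbf 1_{\{z_a>z\}}$ is continuous in $L^1(\lambda)$. Hence $u_{\rho,a}$ is continuous in $(\rho,a)$ for locally uniform convergence, and $N_a\rho$ is continuous too. Both commute with vertical shifts.

Let $\rho_0\in\mathcal G_\eta$ be given by Birkhoff's theorem for the flow $(\tau_b)$. Let $(a_j)$ visit each point of $\mathbb Q^2$ infinitely often. Set $\rho_j=N_{a_j}\rho_{j-1}$, and let $u_j,h_j$ be the functions attached to $(\rho_{j-1},a_j)$. We can write $u_j=V_j(\rho_0,a_1,\dots,a_j)$, where $V_j$ is continuous and
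$$V_j(\tau_b\rho,a_1,\dots,a_j)=V_j(\rho,a_1,\dots,a_j)(\cdot+b). \tag{8}$$

**The oscillations are summable.** We claim that
$$\sum_j\operatorname{osc}h_j\le4K. \tag{9}$$
Fix $k$ and $b_1,\dots,b_k\in\mathbb R$, and let $y_n=(n,0)$. By the choice of $\rho_0$, there are numbers
$$r_{j,n}=\tfrac12\|y_n-a_j\|^2+O(\sqrt n)\qquad\text{with}\qquad\tau_{-r_{j,n}}\rho_0\to\tau_{b_j}\rho_0.$$
Moving $a_j$ by $O(n^{-1/2})$ along the line through $y_n$ gives centres $a_{j,n}\to a_j$ with $\frac12\|y_n-a_{j,n}\|^2=r_{j,n}$.

Apply $N_{a_{1,n}},\dots,N_{a_{k,n}}$ to $\rho_0$, and let $u_{j,n}$ be the displacements. By (8) and continuity, locally uniformly,
$$u_{j,n}(\cdot-r_{j,n})=V_j(\tau_{-r_{j,n}}\rho_0,a_{1,n},\dots,a_{j,n})\longrightarrow u_j(\cdot+b_j).$$

The composite map sends $\rho_0$ into $\mathcal G_\eta$, so it sends $\lambda$ to a measure between $e^{-2K}\lambda$ and $e^{2K}\lambda$. It preserves vertical lines. On almost every such line, and by continuity on all of them, it therefore preserves $e^{-w}\mathrm dw$ up to factors $e^{\pm2K}$.

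Take the line above $y_n$ and let $n\to\infty$. The same property then holds for the map $w_0\mapsto w_k$ defined by
$$w_j=w_{j-1}+u_j(w_{j-1}+b_j).$$
These maps are bi-Lipschitz by (6), and the chain rule gives
$$\Big|\sum_{j\le k}h_j(w_{j-1}+b_j)\Big|\le2K\qquad\text{for almost every }w_0.$$

This holds for all $b_1,\dots,b_k$. The change of variables $(w_0,(b_j)_j)\mapsto(w_0,(w_{j-1}+b_j)_j)$ is a composition of shears, so it is a bijection that preserves Lebesgue measure. Thus $|\sum_{j\le k}h_j(s_j)|\le2K$ for almost every $(s_1,\dots,s_k)$, which proves (9).

**Passing to the limit.** By (6) and (9), $\sum_j\operatorname{osc}u_j<\infty$. The composite map from $\rho_0$ to $\rho_k$ therefore has the form
$$(y,w)\mapsto\big(y,\,w+c_k+v_k(y,w)\big),\qquad c_k=\sum_{j\le k}u_j(0),$$
where $v_k$ converges uniformly to a bounded function.

Let $\widetilde\rho_k$ be the image of $\rho_0$ under $(y,w+v_k)$. It converges vaguely to a nonzero measure $\widetilde\rho$, and $e^{c_k}\widetilde\rho_k=\tau_{c_k}\rho_k\in\mathcal G_\eta$. So $(c_k)$ is bounded, and some positive multiple $\rho^*$ of $\widetilde\rho$ lies in $\mathcal G_\eta$.

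Fix $a\in\mathbb Q^2$. For infinitely many $k$, the measure $(z_a)_\sharp\widetilde\rho_k$ is proportional to $e^{-z}\mathrm dz$. Since the $\widetilde\rho_k$ are dominated by a fixed multiple of $\lambda$, the same holds for $\rho^*$. By continuity, it holds for all $a\in\mathbb R^2$.

**Deconvolution.** Let $g=\mathrm d\rho^*/\mathrm d\lambda$ and $Z\sim\mu_2$. We have shown that
$$\mathbb E\,g\big(a+Z,\ z+\tfrac12\|Z\|^2\big)$$
is, almost everywhere, a function of $a$ alone. So for each $b$, the bounded function $g(\cdot,\cdot+b)-g$ has zero convolution with the law of $-(Z,\frac12\|Z\|^2)$. Moreover,
$$\mathbb E\,e^{i\langle p,Z\rangle+iq\|Z\|^2/2}=\frac1{1-iq}\exp\Big(-\frac{\|p\|^2}{2(1-iq)}\Big)\ne0.$$
By Wiener's theorem, $g$ does not depend on $w$. ∎

### B.4 Proof of Proposition 6

Set $T_j=T_{\eta_{j-1},Q_j}=\mathrm{Id}+U_j$ and
$$D_j(\xi)=\sum_{\theta\in Q_j}\ell^\theta_{\eta_{j-1}}(\langle\xi,\theta\rangle).$$
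The log-ratio of two probability densities has nonnegative essential supremum and nonpositive essential infimum. Hence $\operatorname{osc}D_j\ge\sum_{\theta\in Q_j}\|\ell^\theta_{\eta_{j-1}}\|_\infty$. It suffices to show that $\sum_{j\le k}\operatorname{osc}D_j\le8K$ for each $k$.

**Following two points.** Start from the pair $(\eta_0,\rho^*)$ of Proposition 5, and apply Proposition 4 with the bases $Q_j$ and arbitrary centres $a_j$. If the current density $g_{j-1}$ depends only on $y$, the vertical displacement is constant. The next density $g_j$ then also depends only on $y$, and (2) gives
$$\log g_j\big(a_j+T_j(y-a_j)\big)=\log g_{j-1}(y)-D_j(y-a_j)+\text{const}.$$

Let $(y_j)$ and $(y_j')$ be two orbits of the maps $y\mapsto a_j+T_j(y-a_j)$. Set $\xi_j=y_{j-1}-a_j$ and $v_j=y_j'-y_j$. The constants cancel between the two orbits, and $|\log g_j|\le K$. Therefore
$$\Big|\sum_{j\le k}\big(D_j(\xi_j)-D_j(\xi_j+v_{j-1})\big)\Big|\le4K, \tag{10}$$
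where
$$v_j=v_{j-1}+U_j(\xi_j+v_{j-1})-U_j(\xi_j).$$
The change of variables $(y_0,y_0',(a_j)_j)\mapsto(y_0,v_0,(\xi_j)_j)$ is a composition of shears and reflections. So (10) holds for almost every $(v_0,\xi_1,\dots,\xi_k)$.

**Averaging out the second point.** Let $\xi_j$ be uniform on a bounded set $A_j$ of positive measure, and let $v_0$ be uniform on the disc of radius $r$. Take all these variables independent, and let $r\to\infty$.

By Lemma 1, $U_j$ is bounded, and it tends to zero when both coordinates in $Q_j$ become large. Since $v_{j-1}-v_0$ is bounded, $U_j(\xi_j+v_{j-1})\to0$ in probability. Hence
$$v_{j-1}=v_0-\sum_{i<j}U_i(\xi_i)+o_{\mathbb P}(1).$$
The function $v\mapsto\mathbb E D_j(\xi_j+v)$ is bounded and uniformly continuous, and $\xi_j$ is independent of $(v_0,\xi_1,\dots,\xi_{j-1})$. It follows that
$$\mathbb E D_j(\xi_j+v_{j-1})=\mathbb E D_j\Big(v_0+\xi_j-\sum_{i<j}U_i(\xi_i)\Big)+o(1)=\mathbb E D_j(v_0)+o(1).$$
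The last equality holds because an independent bounded translation changes the law of $v_0$ by $o(1)$ in total variation.

The term $\mathbb E D_j(v_0)$ does not depend on the sets $A_j$. Take expectations in (10) for two families $(A_j)$ and $(A_j')$, subtract, and let $r\to\infty$. This gives
$$\sum_{j\le k}\Big(\frac1{|A_j|}\int_{A_j}D_j-\frac1{|A_j'|}\int_{A_j'}D_j\Big)\le8K.$$
Optimizing over the sets completes the proof. ∎

### B.5 Proof of Proposition 7

Fix $N\ge1$ and $\delta\in(0,1)$. Rotate $Q$ by $N$ distinct angles in $[0,\delta]$, one of which is zero, and let $(Q_j)$ cycle through the resulting bases. Below, $C$ depends only on $K$.

Let $\varepsilon_j$ be the $j$-th term of (7), and write $T_j=T_{\eta_{j-1},Q_j}=\mathrm{Id}+U_j$. By Lemma 1,
$$\|U_j\|_\infty+\operatorname{Lip}(U_j)\le C\varepsilon_j.$$
Let $O_j$ be the rotation from $Q$ to $Q_j$. The map $\widetilde T_j=O_j^\top\circ T_j\circ O_j$ acts by increasing functions on the coordinates in $Q$, and
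$$\|T_j(x)-\widetilde T_j(x)\|\le C\delta\varepsilon_j(1+\|x\|).$$

Since $\sum_j\varepsilon_j\le8K$, the compositions $T_k\circ\dots\circ T_1$ and $\widetilde T_k\circ\dots\circ\widetilde T_1$ converge uniformly. Their limits $\Psi_\delta$ and $\widetilde\Psi_\delta$ are $C$-Lipschitz and within distance $C$ of the identity. The discrete Grönwall inequality gives
$$\|\Psi_\delta(x)-\widetilde\Psi_\delta(x)\|\le C\delta(1+\|x\|). \tag{11}$$

The measure $(\Psi_\delta)_\sharp\eta_0=\lim_j\eta_j$ is matched along all $N$ bases, because each is used infinitely often. For $r<N$, the $r$-th powers of $N$ pairwise nonproportional linear forms span the homogeneous polynomials of degree $r$ on $\mathbb R^2$. As in Rényi (1952), it follows that this measure has the same moments as $\mu_2$ up to order $N-1$.

Now let $\delta\to0$. By the Arzelà–Ascoli theorem and (11), a subsequence of $\Psi_\delta$ converges locally uniformly to a map $\Psi$ that acts by continuous nondecreasing functions on the coordinates in $Q$. Both $\eta_0$ and $\Psi_\sharp\eta_0$ are matched along $Q$. Each of these functions thus preserves $\mu_1$, so $\Psi=\mathrm{Id}$.

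By dominated convergence, $\eta_0$ has the moments of $\mu_2$ up to order $N-1$. Since $N$ is arbitrary and $\mu_2$ is determined by its moments, $\eta_0=\mu_2$. ∎
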